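# Limits of Precise (0,1)-Counter Abstraction: Liveness of Fully Compatible Presburger Systems Is Undecidable for Three User States and Decidable for Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eichler, Jacobs and Weil-Kennedy proved that (0,1)-counter abstraction is precise for safety properties of all fully $\preceq_0$-compatible counter systems. They conjectured that their framework extends to liveness and termination, possibly under further restrictions. We show that restrictions are unavoidable, and we determine the exact threshold in the number of user states.

We consider fully compatible systems whose steps are given by quantifier-free Presburger formulas. Termination is undecidable with three user states and no controller, even if the abstraction and the set of minimal steps are fixed. If at most two user states are occupied at a time, then termination and Büchi properties of the controller are decidable, because linear ranking functions are complete for such systems. We also show that cardinality reachability with upper bounds, deadlock detection and almost-sure recurrence are Ackermann-complete. All our lower bounds hold for systems to which the known PSPACE algorithm for cardinality reachability applies.

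## 1 Introduction

A parameterized system consists of arbitrarily many identical user processes and possibly a controller. Its (0,1)-counter abstraction records the controller state and the set of occupied user states. Eichler, Jacobs and Weil-Kennedy [8] found one condition that makes this abstraction precise for finite runs: forward and backward compatibility with the order $\preceq_0$, which adds processes to occupied states. The condition covers lossy broadcast, disjunctive guards, guarded synchronization, shared memory, and their combinations. Under a mild effectiveness assumption, it puts the cardinality reachability problem (CRP) in PSPACE.

Their results stop at two points. First, the abstraction can have spurious infinite runs. They nevertheless conjecture that the framework extends to liveness and termination, possibly with additional restrictions. Second, their constraints cannot bound the number of processes in a state from above, except by zero. This paper determines what is possible at both points.

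**Parameterized Systems and Related Work.** Liveness is decidable for several instances of the framework. This holds for disjunctive systems [1, 9], for asynchronous shared memory, where the problem is NP-complete [6], and for reconfigurable broadcast networks (RBN), where it is in PTIME [3]. For RBN, the CRP with upper bounds given in unary is PSPACE-complete [5]. These models share the *copycat property*: an additional process can imitate an existing one (see [18] for a general treatment). Compatibility asks only that an additional process can do *something*, and our lower bounds exploit this difference. They concern the class defined in [8], and each uses steps beyond the primitives listed there.

Liveness is undecidable for non-lossy broadcast protocols [10] and for lossy counter machines [12]. From these works we take the idea that a simulation error is harmless if it can occur only finitely often. Eichler and Jacobs [7] recently reused the construction of [10] for threshold automata with synchronous actions. None of these models is fully $\preceq_0$-compatible in general. Our task is to obtain undecidability while keeping both directions of compatibility, and hence a precise finite abstraction for safety.

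We also use the encoding of a counter machine in one integer, due to Minsky and Conway [4, 13], and Schnoebelen's lower bound for reset nets [17]. Our Ackermannian upper bound follows Bouyer et al. [2], who used $\preceq_0$-upward closure of reachability sets to analyze register protocols under stochastic schedulers.

**Contributions.** For fully $\preceq_0$-compatible systems with quantifier-free Presburger steps, we prove the following.

- Termination is undecidable with three user states and no controller, so the unrestricted form of the conjecture is false. With a controller, there is one fixed system whose infinite traces cannot be model checked (Sect. 3).
- If at most two user states are occupied at a time, termination and Büchi properties of the controller are decidable in $\mathsf{P}^{\mathsf{NP}}$. The number three is therefore optimal (Sect. 4).
- With six user states and a controller, termination is undecidable even for local transitions. It suffices to combine guarded synchronization with a rendezvous that preserves the set of occupied states (Sect. 5).
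- The CRP with upper bounds, deadlock detection and almost-sure recurrence are Ackermann-complete. For the CRP, one atom $\#q\le 1$ suffices for hardness (Sect. 6).

## 2 Preliminaries

We follow the definitions of [8].

**Multisets.** For $\mathbf v\in\mathbb N^Q$, the size $|\mathbf v|$ is the sum of its entries, and the support $[\![\mathbf v]\!]$ is the set of $q$ with $\mathbf v(q)>0$. We identify a state with the multiset that contains it once.

**Counter System.** A *counter system* (CS) $\mathcal C=(C,Q,\mathcal T)$ has finite sets $C$ of controller states and $Q$ of user states. A *configuration* is a pair $\gamma=(c,\mathbf v)\in C\times\mathbb N^Q$. We write $\gamma(q)$, $|\gamma|$ and $[\![\gamma]\!]$ for $\mathbf v(q)$, $|\mathbf v|$ and $[\![\mathbf v]\!]$, and we set $\gamma+\mathbf u=(c,\mathbf v+\mathbf u)$. The relation $\mathcal T$ consists of *steps* $\gamma\to\gamma'$, which satisfy $|\gamma|=|\gamma'|$. The system is *without controller* if $|C|=1$.

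Given $c_0\in C$ and $Q_0\subseteq Q$, the *initial* configurations are the $(c_0,\mathbf v)$ with $[\![\mathbf v]\!]\subseteq Q_0$. A *run* is a path from an initial configuration, and a *cycle* is a nonempty path from a configuration to itself. A CS *terminates* if it has no infinite run. The *trace* of a run is its sequence of controller states with consecutive repetitions removed. We write $\mathsf{Traces}_\infty(\mathcal C)$ for the set of infinite traces.

**Compatibility.** Let $\gamma\preceq_0\delta$ if $\delta=\gamma+\mathbf u$ with $[\![\mathbf u]\!]\subseteq[\![\gamma]\!]$. A CS is *fully $\preceq_0$-compatible*, or *fully compatible*, if every step $\gamma\to\gamma'$ has two properties:

- every $\delta\succeq_0\gamma$ has a step to some $\delta'\succeq_0\gamma'$;
- every $\delta'\succeq_0\gamma'$ has a step from some $\delta\succeq_0\gamma$.

The *extension graph* of a step $\gamma\to\gamma'$ is the bipartite graph between $[\![\gamma]\!]$ and $[\![\gamma']\!]$ in which $p$ and $p'$ are adjacent if $\gamma+p\to\gamma'+p'$. Steps preserve size, and processes can be added one at a time. Hence a CS is fully compatible if and only if no extension graph has an isolated vertex.

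**01-Counter System.** Let $\alpha(c,\mathbf v)=(c,[\![\mathbf v]\!])$. We say that $\gamma$ lies *over* $\alpha(\gamma)$, and we write $[\![s]\!]$ for the second component of an abstract configuration $s$. The *01-CS* $\mathcal C_\alpha$ is the finite graph with an edge $\alpha(\gamma)\to\alpha(\gamma')$ for each step $\gamma\to\gamma'$. Its initial vertices are the images of the initial configurations.

A vertex $s$ is *recurrent* if some run of $\mathcal C$ visits configurations over $s$ infinitely often. Thus $\mathcal C$ terminates if and only if no vertex is recurrent. Parts (1) and (2) of the following lemma are the lifting argument of [8].

**Lemma 1.** *Let $\mathcal C$ be fully compatible.*

1. *For every finite or infinite path $\gamma_0\to\gamma_1\to\cdots$ and every $\delta_0\succeq_0\gamma_0$, there is a path $\delta_0\to\delta_1\to\cdots$ with $\delta_i\succeq_0\gamma_i$ for all $i$. For a finite path, one may instead prescribe the last configuration.*
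2. *Every finite path of $\mathcal C_\alpha$ is the image of a path of $\mathcal C$.*
3. *A vertex $s$ is recurrent if and only if it is reachable in $\mathcal C_\alpha$ and some configuration over $s$ lies on a cycle.*

*Proof.* For (1), apply compatibility step by step.

For (2), use induction on the length. Two configurations over the same vertex have a common upper bound, their pointwise maximum. By (1), a path and a step that meet in the abstraction can therefore be enlarged until they meet in $\mathcal C$.

For (3), a run visits only finitely many configurations, which proves the forward implication. Conversely, (2) gives a reachable configuration over $s$. Let $\delta$ be a common upper bound of this configuration and one that lies on a cycle. The initial configurations are upward closed, so $\delta$ is reachable by (1). Now apply (1) to the infinite repetition of the cycle, starting from $\delta$. ∎

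**Effective Representation.** In a *Presburger CS*, the steps between each pair of controller states are given by a Boolean combination of linear inequalities and congruences, with constants in binary. Membership in $\mathcal T$ is then in PTIME.

The *basis* of $\mathcal T$ is its set of minimal elements under $\preceq_0\times\preceq_0$. Let $B_{\mathcal C}$ be the largest entry in the source of a basis step. The PSPACE algorithm of [8] applies to fully compatible systems with membership in PTIME and a known polynomial $B_{\mathcal C}$. All our hard instances have $B_{\mathcal C}\le2$.

We use the following standard facts about Presburger arithmetic.

**Fact 1** ([14, 15, 19]). *The set of solutions over $\mathbb N$ of an existential Presburger formula of size $n$ is a finite union of sets $\mathbf b+\mathbb N\mathbf p_1+\dots+\mathbb N\mathbf p_k$. Here all vectors are nonnegative, and the entries of the base points $\mathbf b$ are at most $2^{\mathrm{poly}(n)}$. Satisfiability of such formulas is in NP. Full Presburger arithmetic is decidable in elementary time.*

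### 2.1 Types of Steps

Sects. 5 and 6 use two types of local transitions.

**Guarded synchronization** [8]. We need only guards on the controller state. A synchronization consists of a controller transition $c\to c'$ and a set of user transitions, and it is enabled when the controller is in $c$. The controller moves to $c'$. Every user that has an outgoing transition in the set takes one, and all other users stay.

**Quiet rendezvous.** A transition $(c,p,q,c')$ gives the step $(c,\mathbf v)\to(c',\mathbf v-p+q)$, provided that $\mathbf v(p)\ge1$ and the support does not change. For $p\ne q$, this requires $\mathbf v(p)\ge2$ and $\mathbf v(q)\ge1$. For $p=q$, it tests that $p$ is occupied.

Every CS built from these steps is fully compatible. In a synchronization, an additional process can imitate an existing process with the same source or target state. For a quiet rendezvous, the extension graph contains the identity.

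## 3 Undecidability of Liveness with Three User States

We first embed an arbitrary program over one integer into a fully compatible system with three user states. We then choose programs that simulate counter machines.

Let $C$ be a finite set with initial state $c_0$, and let $\rightsquigarrow$ be a relation on $C\times\mathbb N_{>0}$. Let $Q=Q_0=\{\mathsf{hi},\mathsf{mid},\mathsf{lo}\}$, with vectors written in this order. Define the potential
$$\Phi(\mathbf v)=\mathbf v(\mathsf{hi})-\mathbf v(\mathsf{lo}).$$

**Definition 1.** Suppose that $\mathbf v$ and $\mathbf v'$ have equal size and support $Q$, and that some pair in $\rightsquigarrow$ leads from controller state $c$ to $c'$. The CS $\mathcal C(\rightsquigarrow)$ has the step $(c,\mathbf v)\to(c',\mathbf v')$ in two cases:

- a *faulty* step has $\Phi(\mathbf v')<\Phi(\mathbf v)$;
- an *exact* step has $\Phi(\mathbf v')=\Phi(\mathbf v)$, $\mathbf v(\mathsf{mid})=2z$ and $\mathbf v'(\mathsf{mid})=2z'$, where $(c,z)\rightsquigarrow(c',z')$.

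There are no other steps.

An exact step changes $z$ by exchanging pairs of processes in $\mathsf{mid}$ for pairs consisting of one process in $\mathsf{hi}$ and one in $\mathsf{lo}$. The faulty steps provide compatibility.

**Lemma 2.** *The CS $\mathcal C(\rightsquigarrow)$ has the following properties.*

1. *It is fully compatible.*
2. *Every infinite run has a suffix of exact steps, and this suffix induces an infinite $\rightsquigarrow$-sequence with bounded values.*
3. *Every $\rightsquigarrow$-sequence with bounded values that starts in controller state $c_0$ is induced by a run of exact steps.*

*Proof.* For (1), take a step $\gamma\to\gamma'$ and a state $p$. Passing to the pair $(\gamma+p,\gamma'+\mathsf{lo})$ adds $-1-\Phi(p)\le0$ to the change in potential. The result is a faulty step, unless the original step was exact and $p=\mathsf{lo}$. In that case it is again exact.

Similarly, passing to $(\gamma+\mathsf{hi},\gamma'+p)$ adds $\Phi(p)-1\le0$. The result is a faulty step, unless the original step was exact and $p=\mathsf{hi}$, in which case it is exact. So the extension graph has no isolated vertex.

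For (2), on a run of size $n$ the potential never increases and is at least $-n$. Hence only finitely many steps are faulty. The values are bounded by $n$.

For (3), let $H$ bound the values, and represent $(c,z)$ by $(c,(H+1-z,\,2z,\,H+1-z))$. ∎

**Counter Machines.** A two-counter machine $M$ has instructions $0,\dots,L-1$, where $L\ge2$. It starts at instruction $0$ and halts at $L-1$. Every other instruction either increments a counter, or tests a counter for zero and decrements it if it is positive. Halting from counter values $(0,0)$ is r.e.-complete. There is also a fixed machine $U$ for which halting from $(k,0)$, given $k\ge1$, is undecidable [13].

Let $z=Ln+\ell$, with $n\ge1$ and $0\le\ell<L$, represent instruction $\ell$. The counter values are the exponents of $2$ and $3$ in $n$. If $\pi\in\{2,3\}$ is the prime of the counter used by $\ell$, define
$$
f_M(Ln+\ell)=
\begin{cases}
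L\cdot5\pi n+\ell' & \text{if $\ell$ increments and jumps to $\ell'$},\\
L\cdot5n/\pi+\ell' & \text{if $\ell$ is a test with nonzero branch $\ell'$, and } \pi\mid n,\\
L\cdot5n+\ell' & \text{if $\ell$ is a test with zero branch $\ell'$, and } \pi\nmid n,\\
L & \text{if } \ell=L-1.
\end{cases}
$$
The first three cases simulate $M$. Because of the factor $5$, they strictly increase $n$, and hence $z$. The last case, the *restart*, strictly decreases $z$ and returns to instruction $0$ with both counters zero. The graph of $f_M$ is defined by linear constraints and congruences modulo $6L$.

**Theorem 1.** *Termination is co-r.e.-complete for fully compatible Presburger CSs with three user states and without controller. This holds even for systems whose basis is*
$$(2,1,1)\to(1,2,1),\qquad(2,1,1)\to(1,1,2),\qquad(1,2,1)\to(1,1,2).$$
*These systems have $B_{\mathcal C}=2$, and their 01-CS has a single edge.*

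*Proof.* Non-termination is r.e., since there are finitely many configurations of each size.

Given $M$, let $|C|=1$ and $z\rightsquigarrow f_M(z)$ for $z\ge L$. Then $\mathcal C(\rightsquigarrow)$ is a fully compatible Presburger CS. If $M$ halts from $(0,0)$, the orbit of $L$ is periodic, and Lemma 2(3) gives an infinite run.

Conversely, an infinite run gives a bounded infinite orbit by Lemma 2(2). This orbit restarts infinitely often, because all other cases increase $z$. Between two consecutive restarts it simulates a halting computation of $M$ from $(0,0)$.

It remains to compute the basis. The three listed pairs are pairwise incomparable faulty steps. Let $\mathbf v\to\mathbf v'$ be any step. We have $\mathbf v\ne\mathbf v'$, since $f_M$ has no fixed point.

- If the count of $\mathsf{hi}$ decreases, then $\mathbf v(\mathsf{hi})\ge2$, and the count of $\mathsf{mid}$ or $\mathsf{lo}$ increases to at least $2$. The step lies above the first or the second pair.
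- Otherwise, $\mathbf v'(\mathsf{lo})-\mathbf v(\mathsf{lo})\ge\mathbf v'(\mathsf{hi})-\mathbf v(\mathsf{hi})\ge0$. As $\mathbf v\ne\mathbf v'$, the count of $\mathsf{lo}$ increases and that of $\mathsf{mid}$ decreases. The step lies above the third pair. ∎

In particular, these systems have no computable cutoff for termination.

For disjunctive systems, the infinite traces are recognized by a finite automaton [1, 8]. For fully compatible systems, no automaton model can serve this purpose if it has decidable membership for periodic words.

**Theorem 2.** *There is a fixed fully compatible Presburger CS $\mathcal C$ with three user states, controller states $a,b,e$, and $B_{\mathcal C}=2$, such that*
$$\{k\ge1: ((ab)^ke)^\omega\in\mathsf{Traces}_\infty(\mathcal C)\}$$
*is undecidable.*

*Proof.* Use the machine $U$, let $c_0=a$, and set
$$(a,z)\rightsquigarrow(b,2z),\qquad(b,z)\rightsquigarrow(a,z),\qquad(b,z)\rightsquigarrow(e,z).$$
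For $z\ge L$, add $(e,z)\rightsquigarrow(a,L)$ if $f_U$ restarts at $z$, and $(e,z)\rightsquigarrow(e,f_U(z))$ otherwise.

Starting from $(a,L)$, exact steps with trace $(ab)^ke$ enter $e$ with value $L\cdot2^k$. Further exact steps simulate $U$ from $(k,0)$. They leave $e$ if and only if $U$ halts, and they then return to $(a,L)$.

If $U$ halts from $(k,0)$, Lemma 2(3) therefore gives the required trace. Conversely, a run with this trace is eventually exact. After an exact step from $e$ to $a$ in that suffix, the next block witnesses that $U$ halts from $(k,0)$.

As in Theorem 1, a step that changes the vector lies above one of the three listed pairs, with the same controller states. Every other step leaves $b$ and lies above the exact step $(1,2,1)\to(1,2,1)$. Thus $B_{\mathcal C}=2$. ∎

*Remark 1.* In the extension graph of an exact step, the source vertices $\mathsf{mid}$ and $\mathsf{lo}$ both have $\mathsf{lo}$ as their only neighbor. The graph therefore has neither an isolated vertex nor a perfect matching. With two vertices on each side this is impossible, and the next section builds on that fact.

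## 4 Liveness of Systems of Width Two

The *width* of a CS is the largest number of occupied user states in a reachable configuration. We characterize recurrence for width at most two by ranking functions, and then derive an algorithm. The sets $C$ and $Q$ may be arbitrarily large.

### 4.1 Completeness of Linear Ranking Functions

Let $\mathcal C$ be fully compatible and of width at most two. In this subsection, $\mathcal T$ need not be Presburger, or even computable.

Fix a reachable vertex $s_0$ that lies on a cycle of $\mathcal C_\alpha$, and let $K$ be its strongly connected component. By Lemma 1(2), all supports in $K$ have size at most two. Every path between configurations over $K$ stays over $K$.

**Definition 2.** A *selection* $\sigma$ picks a state $\sigma(s)\in[\![s]\!]$ for each $s\in K$. A *ranking function* for $s_0$ is a map
$$r(\gamma)=\gamma(\sigma(s))+h(s)\qquad\text{for $\gamma$ over $s\in K$},$$
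where $\sigma$ is a selection and $h\colon K\to\mathbb Z$, with the following property. Every step $\gamma\to\gamma'$ over $K$ satisfies $r(\gamma')\le r(\gamma)$, and the inequality is strict if $\gamma'$ lies over $s_0$.

*Example 1.* Consider the steps $(c_0,(x,y))\to(c_1,(y,x))$ and $(c_1,(y,x))\to(c_0,(x-1,y+1))$, restricted to positive entries. A ranking function for the vertex with controller state $c_0$ and full support selects the first user state at $c_0$ and the second at $c_1$. No selection that ignores the controller state works.

**Theorem 3.** *For $\mathcal C$, $s_0$ and $K$ as above, $s_0$ is not recurrent if and only if all supports in $K$ have size two and $s_0$ has a ranking function.*

We prepare the proof with two lemmas.

**Lemma 3.** *Let $\gamma\to^*\gamma'$ be a path on which all supports have size two. Then there is a bijection $\mu\colon[\![\gamma]\!]\to[\![\gamma']\!]$ such that, for each $p\in[\![\gamma]\!]$, there is a path $\gamma+p\to^*\gamma'+\mu(p)$ of the same length.*

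*Proof.* A bipartite graph with two vertices on each side and no isolated vertex has a perfect matching. Choose one in the extension graph of each step, and compose them. ∎

A *return* is a nonempty path $\beta\to^+\beta'$ with both ends over $s_0$.

**Lemma 4.** *Suppose that $s_0$ is not recurrent and that all supports in $K$ have size two. Then there is a state $p\in[\![s_0]\!]$ such that every return $\beta\to^+\beta'$ satisfies $\beta'(p)<\beta(p)$.*

*Proof.* Write $[\![s_0]\!]=\{p,q\}$, and call $\beta'(p)-\beta(p)$ the *drift* of the return. A return of drift zero is a cycle, because size is preserved. By Lemma 1(3), no such return exists.

Suppose that drifts of both signs occur. Take a return $\beta\to^+\beta'$ with the least positive drift $d_1$, and apply Lemma 3. If $\mu$ exchanged $p$ and $q$, then $\beta+p\to^+\beta'+q$ would have drift $d_1-1$. This is zero or a smaller positive drift, and both are impossible.

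So $\mu$ is the identity, and both extended returns again have drift $d_1$. The argument applies to them in turn. By induction, $\beta+\mathbf u\to^+\beta'+\mathbf u$ for all $\mathbf u$ with support in $\{p,q\}$. The symmetric argument applies to a return with the greatest negative drift $-d_2$.

Hence there is an $N$ such that every configuration over $s_0$ with both counts at least $N$ has a return of drift $d_1$ and a return of drift $-d_2$. Start with both counts equal to $N+d_1d_2$. Take $d_2$ returns of the first kind, followed by $d_1$ of the second. Both counts stay at least $N$, and the resulting path is a cycle. This is a contradiction.

So all drifts have the same sign. If it is positive, exchange the names $p$ and $q$. ∎

*Proof of Theorem 3.* A ranking function would strictly decrease along a cycle through a configuration over $s_0$. So if one exists, $s_0$ is not recurrent.

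Conversely, suppose that $s_0$ is not recurrent. Assume that some $s\in K$ has a support of size at most one. By Lemma 1(2), there is a nonempty path that starts and ends over $s$ and visits a configuration over $s_0$. Its ends have the same size, so they are equal, which contradicts Lemma 1(3). Thus all supports in $K$ have size two.

Write $[\![s_0]\!]=\{p,q\}$, with $p$ as in Lemma 4. For $\gamma$ over $K$, define
$$
\begin{aligned}
\mathrm{in}(\gamma)&=\min\{\beta(p):\alpha(\beta)=s_0,\ \beta\to^*\gamma\},\\
\mathrm{out}(\gamma)&=\max\{\beta'(p):\alpha(\beta')=s_0,\ \gamma\to^+\beta'\}.
\end{aligned}
$$
Both sets are finite. If both are nonempty, the *gap* of $\gamma$ is $\mathrm{in}(\gamma)-\mathrm{out}(\gamma)$, which is positive by Lemma 4. By Lemma 1(2), the gap is defined for some configuration over each $s\in K$. Call a configuration over $s$ *critical* if its gap is defined and is least among the configurations over $s$.

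*Step 1: adding a process to a critical configuration.* Let $\gamma$ be critical, and let $\beta\to^*\gamma\to^+\beta'$ attain $\mathrm{in}(\gamma)$ and $\mathrm{out}(\gamma)$. By Lemma 3, we can write $[\![\gamma]\!]=\{a,b\}$ so that
$$\beta+p\to^*\gamma+a\qquad\text{and}\qquad\beta+q\to^*\gamma+b.$$
If $\gamma+b\to^+\beta'+p$, then $\gamma+b$ would have a smaller gap than $\gamma$. Lemma 3 therefore gives
$$\gamma+a\to^+\beta'+p\qquad\text{and}\qquad\gamma+b\to^+\beta'+q.$$
It follows that
$$
\begin{aligned}
\mathrm{in}(\gamma+a)&\le\mathrm{in}(\gamma)+1, &\qquad \mathrm{out}(\gamma+a)&\ge\mathrm{out}(\gamma)+1,\\
\mathrm{in}(\gamma+b)&\le\mathrm{in}(\gamma), & \mathrm{out}(\gamma+b)&\ge\mathrm{out}(\gamma).
\end{aligned}
$$
By minimality of the gap, all four inequalities are equalities. So $\gamma+a$ and $\gamma+b$ are critical. Adding $a$ raises $\mathrm{out}$ by one, and adding $b$ leaves it unchanged. We call $a$ the *heavy* state of $\gamma$.

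*Step 2: $\mathrm{out}$ is affine above a critical configuration.* Consider the difference $\mathrm{out}(\gamma+a+b)-\mathrm{out}(\gamma)$. By Step 1 applied to $\gamma+a$, it lies in $\{1,2\}$. By Step 1 applied to $\gamma+b$, it lies in $\{0,1\}$. It therefore equals $1$. This shows that $a$ is also the heavy state of $\gamma+a$ and of $\gamma+b$. By induction, every $\delta\succeq_0\gamma$ is critical and has heavy state $a$.

For each $s\in K$, choose a critical $\gamma_s$ over $s$. Let $\sigma(s)$ be its heavy state, and let $h(s)=\mathrm{out}(\gamma_s)-\gamma_s(\sigma(s))$. The resulting map $r$ satisfies
$$r(\delta)=\mathrm{out}(\delta)\qquad\text{for all }\delta\succeq_0\gamma_s.$$

*Step 3: steps between large configurations.* Let $\gamma\to\gamma'$ with $\gamma\succeq_0\gamma_s$ and $\gamma'\succeq_0\gamma_{s'}$. Every path from $\gamma'$ extends to a path from $\gamma$, so $\mathrm{out}(\gamma')\le\mathrm{out}(\gamma)$. If $s'=s_0$, then Lemma 4 gives
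$$\mathrm{out}(\gamma')<\gamma'(p)\le\mathrm{out}(\gamma).$$
Thus $r$ satisfies the required inequality on this step.

*Step 4: arbitrary steps.* Let $\gamma\to\gamma'$ be any step over an edge $(s,s')$ of $K$. We enlarge it to a step covered by Step 3, in such a way that the final value of $\Delta=r(\gamma')-r(\gamma)$ is at least the original one.

In each round, choose a perfect matching in the extension graph of the current step, and add one process along one of its two edges. Call the round *straight* if the matching joins $\sigma(s)$ to $\sigma(s')$, and *crossed* otherwise. Among the straight rounds, alternate between the edge at the unselected source state and the edge at $\sigma(s)$, starting with the former. Do the same, separately, among the crossed rounds.

A straight round leaves $\Delta$ unchanged. The crossed rounds change $\Delta$ by $+1,-1,+1,-1,\dots$ in this order. So $\Delta$ never falls below its original value.

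Each completed pair of rounds of the same kind adds one process to both source states and to both target states. After $2m+1$ rounds there are $m$ completed pairs. For large $m$, Step 3 applies to the enlarged step, and its inequality implies the one for the original step. ∎

### 4.2 Deciding Termination and Trace Properties

**Theorem 4.** *For fully compatible Presburger CSs $\mathcal C$ of width at most two, the following problems are in $\mathsf{P}^{\mathsf{NP}}$.*

1. *Does $\mathcal C$ terminate?*
2. *Given a Büchi automaton $\mathcal A$ over $C$, does $\mathcal A$ accept a word of $\mathsf{Traces}_\infty(\mathcal C)$?*

*Proof.* There are at most $|C|(|Q|+1)^2$ vertices with support of size at most two. Each possible edge is an NP query, so we can construct the reachable part of $\mathcal C_\alpha$.

We show how to decide whether a reachable vertex $s_0$ is recurrent. If it lies on no cycle of $\mathcal C_\alpha$, it is not. Otherwise, by Theorem 3, it remains to decide whether a ranking function exists when all supports in $K$ have size two.

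For a selection $\sigma$ and an edge $(s,s')$ of $K$, let
$$w_\sigma(s,s')=\sup\{\gamma'(\sigma(s'))-\gamma(\sigma(s)):\gamma\to\gamma'\text{ lies over }(s,s')\}+[s'=s_0],$$
where the last term is $1$ if $s'=s_0$ and $0$ otherwise. The offsets $h$ must satisfy $h(s)-h(s')\ge w_\sigma(s,s')$ on all edges. They exist if and only if all weights are finite and no cycle has positive weight.

By Fact 1, a finite supremum is attained at a base point of exponential size. Binary search with an NP oracle therefore computes each weight or shows that it is infinite.

Only two selections need to be tested. Fix an edge $(s,s')$ and a choice of $\sigma(s)$. By compatibility, we can enlarge a step over this edge by arbitrarily many processes in the unselected source state. The count of $\sigma(s)$ stays fixed while the size of the target grows. So at least one of the two choices for $\sigma(s')$ gives an infinite weight. Since $K$ is strongly connected, each choice of $\sigma(s_0)$ extends to at most one selection with finite weights, and we find it by propagation along edges. This proves (1).

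For (2), add to the controller a state of $\mathcal A$ and a flag. When the controller state changes, $\mathcal A$ reads the new state, and the flag records whether $\mathcal A$ enters an accepting state. On all other steps, $\mathcal A$ stays and the flag is cleared. As initial automaton state, try each state that $\mathcal A$ can reach by reading $c_0$.

The product has the same extension graphs as $\mathcal C$ and width at most two. The answer is positive if and only if some flagged vertex of a product is recurrent. ∎

*Remark 2.* Two user states alone do not give decidability. The steps $(z,n-z)\to(f_M(z),n-f_M(z))$, restricted to nonnegative entries, define a Presburger CS that terminates if and only if $M$ does not halt. Theorem 4 therefore depends on compatibility.

## 5 Systems with Local Transitions

The systems of Sect. 3 use arithmetic on the numbers of processes. We now show that the two step types of Sect. 2.1 already give undecidability. We do so by simulating a machine with resets backwards in time.

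**Reset VASS.** A *reset VASS* $V$ has finitely many locations, $k$ counters over $\mathbb N$, and rules $(\ell,\mathit{op},\ell')$. The operation increments a counter, decrements a positive counter, or resets a counter to zero.

Given a location $\ell_*$, define a CS $\mathcal C(V,\ell_*)$ with $Q=Q_0=\{\mathsf{src},\mathsf{snk},q_1,\dots,q_k\}$. Its controller states are the locations of $V$ and fresh intermediate states. The controller first tests, by one quiet rendezvous $q\to q$ for each $q\in Q$, that all user states are occupied. It then enters $\ell_*$.

Each rule $(\ell,\mathit{op},\ell')$ gives a *gadget* that leads the controller from $\ell'$ to $\ell$.

- For an increment of counter $i$, the gadget is the quiet rendezvous $q_i\to\mathsf{src}$.
- For a decrement of counter $i$, it is the quiet rendezvous $\mathsf{src}\to q_i$.
- For a reset of counter $i$, it consists of four steps:
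  1. the synchronization $\{q_i\to\mathsf{snk}\}$;
  2. the synchronization $\{\mathsf{src}\to\mathsf{src},\ \mathsf{src}\to q_i\}$;
  3. the quiet rendezvous $\mathsf{snk}\to q_i$;
  4. the quiet rendezvous $q_i\to\mathsf{src}$.

This is a fully compatible Presburger CS. It has $B_{\mathcal C}\le2$: in any step, we can keep just one process for each pair of source and target states that is used, and every source state has at most two targets.

A configuration $(\ell,\mathbf v)$ *encodes* $(\ell,\mathbf x)$ with *waste* $w$ if $[\![\mathbf v]\!]=Q$, $\mathbf v(\mathsf{snk})=w+1$, and $\mathbf v(q_i)=x_i+1$ for all $i$. The configurations that can result from the initial tests are exactly the encodings with location $\ell_*$.

**Lemma 5.**

1. *If a gadget is completed from an encoding of $(\ell',\mathbf x')$ with waste $w$, the result encodes some $(\ell,\mathbf x)$ with waste at least $w$. If the waste is unchanged, then $(\ell,\mathbf x)\to(\ell',\mathbf x')$ is a step of $V$.*
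2. *Let $V$ have a path from $(\ell,\mathbf x)$ to $(\ell',\mathbf x')$. For all sufficiently large $n$, the corresponding gadgets, taken in reverse order, lead from the encoding of $(\ell',\mathbf x')$ with size $n$ and waste $0$ to the encoding of $(\ell,\mathbf x)$ with size $n$ and waste $0$.*

*Proof.* The gadgets for increments and decrements undo their operations and preserve the waste. The first is enabled if $x_i'\ge1$, and the second if $\mathsf{src}$ holds at least two processes.

Consider the reset gadget, and let $m$ be the initial count of $\mathsf{src}$. Step 1 empties $q_i$ and leaves $w+x_i'+2$ processes in $\mathsf{snk}$. Step 2 moves some number $j$ of processes from $\mathsf{src}$ to $q_i$. Step 3 is enabled exactly if $j\ge1$, and Step 4 is then enabled exactly if $j\le m-1$.

Afterwards all user states are occupied, $x_i=j-1$, the other counters are unchanged, and the waste is $w+x_i'$. So the waste is unchanged exactly if $x_i'=0$, which is the condition for a reset from $\mathbf x$ to $\mathbf x'$. This proves (1).

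Moreover, every value $0\le x_i\le m-2$ can be obtained. Along a fixed path of $V$, the count of $\mathsf{src}$ in every encoding grows with $n$. This proves (2). ∎

**Theorem 5.** *Termination is undecidable for CSs with a controller, six user states and $B_{\mathcal C}\le2$ that use only guarded synchronization and quiet rendezvous.*

*Proof.* We use a budget construction in the style of [10, 12]. Given a machine $M$ with counters $x,y$, build a reset VASS $V$ with counters $x,y,t,b$. To *move a unit* means to decrement one counter and then increment another.

- Every non-halting instruction first moves a unit from $b$ to $t$.
- An increment then moves a unit from $b$ to its counter.
- A test then either moves a unit from its counter to $b$ and takes the nonzero branch, or resets its counter and takes the zero branch.
- At the halting instruction, $V$ may repeatedly move units from $x,y,t$ to $b$. It may then *restart*, by resetting $x,y,t$ and returning to the initial location $\ell_0$.

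If $M$ halts from $(0,0)$, then for large $b$ the configuration $(\ell_0,(0,0,0,b))$ lies on a cycle of $V$.

Conversely, consider any cycle of $V$. The sum of the counters, including a unit in transit, never increases. So every reset on the cycle is applied to a counter with value zero. Without a restart, the cycle would either stay among the non-halting instructions and increase $t$, or stay in the loops at the halting instruction and increase $b$. Hence it contains a restart. From there to the next restart, it follows a correct halting computation of $M$ from $(0,0)$.

Now consider $\mathcal C(V,\ell_0)$. If $M$ halts, Lemma 5(2) gives a reachable cycle. Conversely, on an infinite run the waste of the successive encodings is nondecreasing and bounded, so it is eventually constant. Some encoding then repeats, and Lemma 5(1) gives a cycle of $V$. Thus $M$ halts. ∎

## 6 Parameterized Reachability Problems beyond the 01-CS

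We finally consider three problems that remain decidable for all fully compatible Presburger systems, but have a much higher complexity than the CRP of [8].

The constraints in $CC[\mathsf{ctrl},\ge a,=0]$ are the positive Boolean combinations of the atoms $\mathsf{ctrl}=c$, $\mathsf{ctrl}\ne c$, $\#q\ge a$ and $\#q=0$. They define $\preceq_0$-upward closed sets.

- The *CRP with upper bounds* also allows atoms $\#q\le b$, as in [5]. It asks whether a configuration satisfying the constraint is reachable.
- *Deadlock detection* asks whether a configuration without an outgoing step is reachable.
- *Almost-sure recurrence* asks, given $\varphi\in CC[\mathsf{ctrl},\ge a,=0]$, whether every reachable configuration can reach one that satisfies $\varphi$.

To explain the last name, choose steps uniformly at random and let deadlocks idle. Each initial configuration then gives a finite Markov chain. The condition says that in each of these chains, $\varphi$ holds infinitely often with probability one.

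The class Ackermann consists of the problems decidable in time $F_\omega(g(n))$ for some primitive recursive $g$, where $F_\omega$ is the Ackermann function. It is closed under complement, and it is unchanged if an elementary function is applied to this time bound [16]. We use two known results.

**Fact 2** ([11, 16]). *For every elementary function $f$ there is a primitive recursive function $g$ with the following property. Let $\mathbf x_0,\mathbf x_1,\ldots$ be a sequence in $\mathbb N^d$ such that the entries of $\mathbf x_i$ are below $f(i+t)$, and $\mathbf x_i\not\le\mathbf x_j$ for all $i<j$. Then the sequence has length at most $F_\omega(g(d+t))$.*

**Fact 3** ([17], see also [16]). *Given a reset VASS and locations $\ell_0,\ell_f$, it is Ackermann-hard to decide whether $(\ell_0,\mathbf 0)$ can reach a configuration with location $\ell_f$.*

**Theorem 6.** *For fully compatible Presburger CSs, the CRP with upper bounds, deadlock detection and almost-sure recurrence are Ackermann-complete. Hardness holds for systems with $B_{\mathcal C}\le2$ that use only guarded synchronization and quiet rendezvous. For the CRP, it holds for constraints of the form $\mathsf{ctrl}=c\wedge\#q\le1$.*

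*Proof. Upper bound.* Let $n$ be the input size, and let $R_i$ be the set of configurations reachable in at most $i$ steps. By Lemma 1(1), $R_i$ is upward closed. It has an existential Presburger definition of size polynomial in $n+i$.

Once the controller state and the support are fixed, every $\preceq_0$-minimal element of $R_i$ is pointwise minimal. It is then a base point in the representation of Fact 1, so its entries are at most $2^{\mathrm{poly}(n+i)}$.

As long as $R_i\ne R_{i+1}$, choose a minimal element $\gamma_i$ of $R_{i+1}$ that is not in $R_i$. One exists because $R_i$ is upward closed. For $i<j$ we have $\gamma_i\not\preceq_0\gamma_j$, since otherwise $\gamma_j\in R_{i+1}\subseteq R_j$.

Represent $(c,\mathbf v)$ by the concatenation of the unit vector of $c$, the vector $\mathbf v$, and the indicator vector of $Q\setminus[\![\mathbf v]\!]$. This turns $\preceq_0$ into the pointwise order on $\mathbb N^{|C|+2|Q|}$. By Fact 2, $R_i=R_{i+1}$ holds for some $i$ with an Ackermannian bound. We find this $i$ with the decision procedure for Presburger arithmetic. The set $R_i$ is then the set of all reachable configurations.

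For $\varphi\in CC[\mathsf{ctrl},\ge a,=0]$, the same argument applies to the sets of configurations that can reach $\varphi$ in at most $i$ steps. These sets are upward closed by the forward direction of Lemma 1(1). Each of the three problems is now a Presburger sentence of Ackermannian size, and Fact 1 gives the upper bound.

*Lower bound.* Take an instance $(V,\ell_0,\ell_f)$ of the problem in Fact 3. Add a fresh location $\ell_{\mathrm{in}}$ and a chain of rules from $\ell_{\mathrm{in}}$ to $\ell_0$ that resets all counters. The instance is positive if and only if the extended $V$ has a path from some configuration at $\ell_{\mathrm{in}}$ to some configuration at $\ell_f$.

In $\mathcal C(V,\ell_f)$, consider the constraint
$$\psi:\qquad\mathsf{ctrl}=\ell_{\mathrm{in}}\ \wedge\ \#\mathsf{snk}\le1.$$
If the instance is positive, $\psi$ is reachable by Lemma 5(2). Conversely, a run that reaches $\psi$ ends in an encoding with waste zero. By Lemma 5(1), all encodings on the run have waste zero, and reversing their sequence gives the required path of $V$. This proves hardness of the CRP with upper bounds.

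For the other two problems, add a controller state $\mathsf{ok}$. From every controller state other than $\ell_{\mathrm{in}}$, including $\mathsf{ok}$ itself, add a synchronization to $\mathsf{ok}$ that moves no user. Also add the quiet rendezvous $(\ell_{\mathrm{in}},\mathsf{snk},\mathsf{src},\mathsf{ok})$. These additions preserve the bound on $B_{\mathcal C}$ and the reachability of $\psi$.

No gadget starts at $\ell_{\mathrm{in}}$, because no rule of $V$ enters it. Every reachable configuration at $\ell_{\mathrm{in}}$ has full support. So a reachable configuration is a deadlock if it satisfies $\psi$, and it has a step to $\mathsf{ok}$ otherwise. Hence $\psi$ is reachable if and only if a deadlock is reachable, and also if and only if almost-sure recurrence fails for $\mathsf{ctrl}=\mathsf{ok}$. ∎

Table 1 places the results next to the closest known ones.

**Table 1.** Results for fully compatible Presburger CSs.

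| Problem | Our Results | Existing Results |
|---|---|---|
| Termination and infinite traces | undecidable with three user states (Thms. 1, 2); in $\mathsf{P}^{\mathsf{NP}}$ for width two (Thm. 4) | liveness decidable for disjunctive systems [1, 9], shared memory [6] and RBN [3] |
| CRP with upper bounds | Ackermann-complete (Thm. 6) | PSPACE-complete without upper bounds, for known polynomial $B_{\mathcal C}$ [8]; PSPACE-complete for RBN [5] |
| Deadlock detection | Ackermann-complete (Thm. 6) | reducible to the CRP for a subclass of transition counter systems [8] |
| Almost-sure recurrence | Ackermann-complete (Thm. 6) | related cutoff problem for register protocols in EXPSPACE [2] |

## 7 Conclusion

Full compatibility determines the finite abstract runs of a system, but it leaves enough freedom in the infinite runs to simulate counter machines. Three user states suffice for this. With at most two occupied states, compatibility forces perfect matchings in the extension graphs, and these make linear ranking functions complete. Even for finite runs, distinguishing one process from two in a single state of the target raises the complexity from PSPACE to Ackermann.

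Any extension of the framework of [8] to liveness must therefore exclude the combination of guarded synchronization and quiet rendezvous. One candidate restriction is to require a perfect matching in every extension graph. We do not know whether this makes termination decidable for Presburger systems of arbitrary width.
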